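# The Price of Linearization in Wasserstein PCA: Log-PCA as an Optimal Polynomial-Time Approximation of Geodesic PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much is lost when geodesic PCA of probability measures on $\mathbb R^m$ is replaced by its linearization, log-PCA. Scale the data to have Wasserstein diameter one, and let $G$ be the residual variance of the best-fitting geodesic. We show that log-PCA at a reweighted barycenter, followed by a convex projection, returns a true geodesic with residual at most $C\sqrt G$. The constant is absolute, the measures need no regularity, and the procedure runs in polynomial time. Conversely, there is an absolute $c>0$ such that attaining residual $c\sqrt G$ is NP-hard, already for three measures. For three measures in $\mathbb R^3$, it is NP-hard to improve the exponent $1/2$ or to approximate $G$ within any polynomial factor. Finally, the geodesic fitted to $n$ independent measures keeps its guarantee on new data, up to a dimension-free term $O(\log n/n)$.

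## 1 Introduction

In Euclidean space, the line closest to a point cloud is given by the top eigenvector of the covariance matrix. In the Wasserstein space these two descriptions lead to different methods. Let $\nu\sim\Omega$ be a random probability measure. *Geodesic PCA* [1, 2, 3] keeps the least-squares problem
$$
G=\inf_{\gamma\text{ geodesic}}\mathcal R(\gamma),\qquad \mathcal R(\gamma)=\mathbb E\min_t W_2^2(\gamma_t,\nu).\tag{1}
$$
*Log-PCA* [4, 5, 6] keeps the eigenvalue problem and solves it in the tangent space at a barycenter $\bar\nu$.

Xu, Zhu, Kim and Chen [7] start from the version of (1) in which $\bar\nu$ is the midpoint of $\gamma$. We write $G^\circ\ge G$ for its value. They point out that the time for which a curve remains a geodesic depends implicitly on its direction and on $\bar\nu$. They therefore pass to a first-order criterion, the Wasserstein tangential PCA, which coincides with log-PCA, and study its statistical convergence.

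This substitution raises two questions.

1. Does the tangential problem approximately solve the variational problem it replaces?
2. Could another efficient algorithm do better?

### 1.1 Our contribution

We answer both questions with matching bounds. Let $\sigma^2$ be the Fréchet variance of the data and $D$ their diameter.

**Approximation.** We round the leading eigenfunction to a true geodesic. At the barycenter, this solves the problem of [7] with residual $O(\sigma\sqrt{G^\circ})$ (Theorem 3.3). For problem (1), the barycenter can be a poor reference when the data are skewed. One reweighting repairs this and gives residual $O(D\sqrt G)$ for all data (Theorem 3.4). This bound is attained in time polynomial jointly in the dimension, the number of measures and the number of atoms (Theorem 3.6).

**Optimality.** Unless P = NP, no polynomial-time algorithm improves either guarantee by more than an absolute constant (Theorem 4.1). The exponent $1/2$ is optimal in each fixed dimension $m\ge3$. For $m=2$ we show that it is sharp for the variance left unexplained by log-PCA, but we do not settle what other algorithms can achieve.

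**Generalization.** The geodesic fitted to a sample has expected population residual $O(D\sqrt G+D^2\log n/n)$ (Theorem 5.1).

### 1.2 Related work

Geodesic PCA on the real line, where the logarithm is an isometry, was developed in [1]. In higher dimensions, [2] replaces geodesics by generalized geodesics, and [3] optimizes (1) with neural networks. The comparison in [6] warns that for $m>1$ nothing guarantees that log-PCA yields geodesics long enough to describe the data. The experiments in [3] find the two methods close on random Gaussian data and far apart on special configurations. Linearized dimension reduction has guarantees under approximate compatibility with the reference measure [8]. The nonconvexity of geodesic regression is discussed in [9]. We know of no earlier general approximation guarantee or hardness result for (1).

Barycenters are NP-hard to compute in general [10], but they are tractable when the dimension [11] or the number of measures is fixed. Our lower bound holds with both fixed. The closest hardness result is [12], which reduces three-dimensional matching to barycenters under a sparsity constraint. Problem (1) has no such constraint, and in our reduction it is the monotonicity of optimal plans that forbids fractional solutions.

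Several tools come from earlier work. Controlling a plan by the Fenchel gap of a regular potential is the argument of Ambrosio and Gigli [13]; see also [14]. Averaging potentials underlies the variance inequality of [15], and extendable geodesics are used for barycenters in [16]. The convexity of the interpolation constraints in Lemma 3.1 is due to [17] and was used for transport maps in [18]. We apply these ideas to the potentials of the competing geodesic, which are automatically regular.

### 1.3 Organization of the paper

Section 2 collects background. Section 3 introduces the algorithm and its guarantees. Section 4 gives the matching lower bound, and Section 5 treats sampled data. Section 6 contains two planar examples. The proofs are in the Appendix.

## 2 Preliminaries on optimal transport

Throughout, $\Omega$ is a probability measure on $\mathcal P_2(\mathbb R^m)$ whose support has finite $W_2$-diameter $D$. We write $\mathbb E$ for expectation over $\nu\sim\Omega$. The $L^2$ norms for $\Omega$ and for a measure $\mu$ are $\|\cdot\|_\Omega$ and $\|\cdot\|_\mu$, and $\|X\|$ is the $L^2$ norm of a random vector. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute.

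**Optimal plans and geodesics.** A coupling $(P,Q)$ is optimal if and only if it is concentrated on a cyclically monotone set. Equivalently, $Q\in\partial\psi(P)$ almost surely for a proper lower semicontinuous convex function $\psi$. In particular, $\langle p-p',q-q'\rangle\ge0$ on its support. Geodesics are length-minimizing, have constant speed, are defined on compact intervals, and may be constant. After rescaling time to $[0,1]$, they are exactly the curves $\operatorname{Law}((1-s)P+sQ)$ with $(P,Q)$ optimal [19, Chapters 6–7].

**Barycenters.** For a bounded positive weight $w(\nu)$, put
$$F_w(\mu)=\mathbb E[w\,W_2^2(\mu,\nu)],\qquad F=F_1.$$
Minimizers exist [20, 21]. We fix any minimizer $\bar\nu$ of $F$ and set $\sigma^2=F(\bar\nu)$. We assume $\sigma>0$, since otherwise the data are a single point. Note that $G\le G^\circ\le\sigma^2\le D^2$, and $W_2(\nu,\bar\nu)\le2D$ on the support of $\Omega$.

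**Linearization.** Given a reference measure $\mu$, choose optimal plans $\pi_\nu$ from $\mu$ to $\nu$, measurably in $\nu$. Define
$$v_\nu(x)=\int(y-x)\,\pi_\nu(dy\mid x).$$
This is $T_{\mu\to\nu}-\mathrm{id}$ when the plan is a map. For $z\in L^2(\mu;\mathbb R^m)$ let
$$
c_\nu(z)=\int|y-x-z(x)|^2\,d\pi_\nu=\|v_\nu-z\|_\mu^2+\big(W_2^2(\mu,\nu)-\|v_\nu\|_\mu^2\big).\tag{2}
$$
The last term is nonnegative, and $c_\nu(z)\ge W_2^2((\mathrm{id}+z)_\sharp\mu,\nu)$. Gluing two plans conditionally independently over $\mu$ gives
$$
W_2^2(\nu,\nu')\le W_2^2(\mu,\nu)+W_2^2(\mu,\nu')-2\langle v_\nu,v_{\nu'}\rangle_\mu.\tag{3}
$$

**Log-PCA.** The Wasserstein covariance operator at $\mu$ is $\mathcal C=\mathbb E[v_\nu\otimes v_\nu]$, as in [7]. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$. The variance left unexplained by the first component is $F(\mu)-\lambda_1$.

## 3 From tangential to geodesic PCA

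For an interval $I=[-\ell_-,\ell_+]$ containing $0$, define
$$K_I=\{u\in L^2(\mu;\mathbb R^m):(\mathrm{id}-\ell_-u,\ \mathrm{id}+\ell_+u)_\sharp\mu\text{ is an optimal plan}\}.$$
For $u\in K_I$, the curve $(\mathrm{id}+tu)_\sharp\mu$, $t\in I$, is a geodesic.

**Lemma 3.1 (Admissible directions).** *The set $K_I$ is closed and convex, contains $0$, and decreases as $I$ increases.*

For each $I$, correcting an eigenfunction is therefore a projection onto a convex set.

> **Algorithm 1 (Projected log-PCA).** Input: $\Omega$ and a reference measure $\mu$.
>
> 1. Compute a unit eigenfunction $\xi$ of $\mathcal C$ for $\lambda_1$, and the scores $a(\nu)=\langle v_\nu,\xi\rangle_\mu$.
> 2. Over intervals $I\ni0$ and fields $u\in K_I$, find a minimizer $(\hat I,\hat u)$ of
> $$J(I,u)=\|\operatorname{dist}(a,I)\|_\Omega+\|a\|_\Omega\,\|u-\xi\|_\mu.$$
> 3. Return the geodesic $\hat\gamma_t=(\mathrm{id}+t\hat u)_\sharp\mu$, $t\in\hat I$.

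The *symmetric variant* allows only intervals with $\ell_-=\ell_+$, so its output has midpoint $\mu$. Define the linearized residual
$$\mathcal L(I,u)=\mathbb E\min_{t\in I}c_\nu(tu).$$
Let $\mathcal L^*$ be its infimum over all $I\ni0$ and $u\in K_I$. Let $\mathcal L^\circ$ be the infimum restricted to symmetric intervals.

**Lemma 3.2 (Rounding).** *The minimum in Step 2 is attained, and*
$$F(\mu)-\lambda_1\le\mathcal L^*,\qquad \mathcal R(\hat\gamma)\le\mathcal L(\hat I,\hat u)\le34\,\mathcal L^*.$$
*The same holds for the symmetric variant with $\mathcal L^\circ$ in place of $\mathcal L^*$.*

A bound on $\mathcal L^*$ thus controls both the unexplained variance of log-PCA and the exact residual of $\hat\gamma$.

### 3.1 Population version

For a unit-speed geodesic $\gamma$ on $[t_0,t_1]$, let $\theta(\nu)$ be a measurable choice of the time of a point nearest to $\nu$. Put $\bar\theta=\mathbb E\theta$. The *imbalance* of $\gamma$ is
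$$\kappa(\gamma)=\frac{t_1-t_0}{\min(\bar\theta-t_0,\ t_1-\bar\theta)}.$$
It equals $2$ when the projected data are centered on $\gamma$. We set it to $\infty$ if the denominator vanishes.

**Theorem 3.3 (Log-PCA at the barycenter).** *Let $\mu=\bar\nu$.*

1. *We have $\mathcal L^\circ\le18\,\sigma\sqrt{G^\circ}$.*
2. *For every geodesic with $\kappa(\gamma)<\infty$, we have $\mathcal L^*\le9\,\kappa(\gamma)\,\sigma\sqrt{\mathcal R(\gamma)}$.*
3. *If in addition $\theta-\bar\theta\in(1-\alpha)[t_0-\bar\theta,\ t_1-\bar\theta]$ almost surely for some $\alpha\in(0,1]$, then $\mathcal L^*\le\kappa(\gamma)\mathcal R(\gamma)/\alpha$.*

By part 3, the loss is only a multiplicative factor when the best geodesic extends beyond the data. The dependence on $\kappa$ in part 2 is necessary (Section 6.2), but a change of reference removes it. Set
$$w_0(\nu)=1+W_2(\nu,\bar\nu)/\sigma,$$
and call a weight $w$ *balancing* if $w_0/4\le w\le4w_0$. The weight serves only to choose $\mu$. The covariance and all residuals remain unweighted.

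**Theorem 3.4 (Universal guarantee).** *If $w$ is balancing and $F_w(\mu)\le\min F_w+\eta$, then*
$$\mathcal L^*\le C\big(D\sqrt G+\eta\big).$$

The spectral part of Theorem 3.3 extends to several components. An *$L$-flat* is an isometric embedding $\gamma$ of a compact convex subset of $\mathbb R^L$ into $\mathcal P_2(\mathbb R^m)$. Define $\mathcal R(\gamma)$ and $\theta$ as for geodesics.

**Theorem 3.5 (Several components).** *Let $\mu=\bar\nu$ and let $\gamma$ be an $L$-flat. Suppose that $\theta$ has nonsingular covariance $\Sigma$, and that $(\theta-\bar\theta)^\top\Sigma^{-1}(\theta-\bar\theta)\le\chi$ almost surely. Then*
$$\sigma^2-\sum_{l=1}^L\lambda_l\le16\,\chi\,\sigma\sqrt{\mathcal R(\gamma)}.$$

### 3.2 Empirical version

In computational statements, $\Omega=n^{-1}\sum_i\delta_{\nu_i}$, and each $\nu_i$ has finitely many atoms with rational positions and masses. An exact barycenter may be hard to compute. However, the accuracy that Theorem 3.4 requires is reached by a linear program of polynomial size.

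**Theorem 3.6 (Polynomial time).** *Given $\nu_1,\dots,\nu_n$ and $\varepsilon\in(0,1)$, one can compute a reference measure and run Algorithm 1 to finite accuracy so that the output is an exact geodesic with*
$$\mathcal R(\hat\gamma)\le C\,D\sqrt G+\varepsilon D^2.\tag{4}$$
*The running time is polynomial in the input length and $1/\varepsilon$, with both $n$ and $m$ part of the input.*

## 4 Computational optimality

In this section each input measure is uniform on a multiset of $N$ rational points.

**Theorem 4.1 (The square-root gap is NP-hard).** *There is an absolute $c>0$ with the following properties.*

1. *Fix $\zeta\in(0,c^2)$. For $n=3$ and $m$ part of the input, it is NP-hard to distinguish*
$$G\le\zeta\sigma^2\qquad\text{from}\qquad G\ge c\sqrt\zeta\,\sigma^2.$$
2. *The same holds with the first alternative strengthened to $G^\circ\le\zeta\sigma^2$, for every choice of barycenter. Here $n$ is a constant depending on $\zeta$.*
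3. *Fix $m\ge3$ and $K>4$, and let $\zeta=N^{-K}$. Both statements hold in $\mathbb R^m$ with $c\sqrt\zeta$ replaced by $c\sqrt\zeta/N^2$. In the second, $n$ is now polynomial in $N$.*

For fixed $n$, a barycenter can be found by a multi-marginal linear program [20]. So part 2 matches Theorem 3.3(1) up to an absolute constant. For problem (1), we obtain the following.

**Corollary 4.2.** *Assume $\mathrm P\ne\mathrm{NP}$, and consider algorithms running in time polynomial in the input length and $1/\varepsilon$. Even for $n=3$:*

- *none achieves (4) with $C$ replaced by a sufficiently small absolute constant;*
- *in $\mathbb R^3$, none achieves $\mathcal R(\hat\gamma)/D^2\le C'(G/D^2)^b+\varepsilon$ for constants $C'$ and $b>1/2$;*
- *in $\mathbb R^3$, none approximates $G$ within a factor polynomial in $N$.*

The reduction hides a labeling problem at a small length scale $h$. A valid labeling gives an interpolation of three measures that violates monotonicity only at order $h^2$, and a perturbation of that order turns it into a geodesic. Conversely, a geodesic passing much closer than $h$ to all three measures encodes an almost valid labeling. The residual is thus $O(h^4)$ in one case and at least of order $h^2$ in the other.

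## 5 Statistical generalization

Let $\nu_1,\dots,\nu_n$ be independent draws from $\Omega$, with empirical law $\Omega_n$. Choose a balancing weight for $\Omega_n$ and a corresponding weighted barycenter. Let $\hat\gamma_n$ be the output of Algorithm 1 for $\Omega_n$ at this reference, with all choices measurable. If the observations coincide, $\hat\gamma_n$ is their common value.

**Theorem 5.1 (Dimension-free oracle inequality).** *For $n\ge2$, the population residual satisfies*
$$\mathbb E_{\nu_1,\dots,\nu_n}\mathcal R(\hat\gamma_n)\le C\Big(D\sqrt G+\frac{D^2\log n}{n}\Big).$$

The theorem needs neither densities nor uniqueness of the barycenter. It concerns the variational risk (1), whereas the rates in [7] concern the tangential covariance operator.

## 6 Examples

For $z\in\mathbb R^2$, write $[z]=\frac12(\delta_z+\delta_{-z})$. By the multi-marginal formulation [20], finding a barycenter of the $[z_i]$ with weights $p_i$ amounts to maximizing $|\sum_i\pm p_iz_i|$ over signs. In both examples the maximum is attained only when all signs agree. The barycenter is then $[\sum_ip_iz_i]$, and log-PCA reduces to Euclidean PCA of the $z_i$.

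### 6.1 The square root is sharp in the plane

For small $h>0$, take equal weights and
$$z_1=(h^2,-h),\qquad z_2=(1/2,h/2),\qquad z_3=(1,0).$$
The signs agree because $\langle z_1,z_2+z_3\rangle=h^2>0$. The geodesic $[(s,(1-s)h)]$, $0\le s\le1$, contains $[z_2]$ and $[z_3]$ and starts within $h^2$ of $[z_1]$. Hence $G\le h^4/3$. On the other hand, $\sigma^2\to1/6$ and $\sigma^2-\lambda_1=(2/9+o(1))h^2$ as $h\to0$.

### 6.2 Reweighting is necessary

Let $p=1/n$ with $n\ge5$. Give the points $(1,0)$, $(2p,1)$, $(2p,-1)$ the weights $1-2p$, $p$, $p$. The signs agree because $(1-2p+4p^2)^2>(1-2p)^2+4p^2$. The two eigenvalues are $2p$ and $2p(1-2p)^3$, so the first component explains about half of the variance for large $n$.

A geodesic from $[(1,0)]$ to $[(0,1)]$ has residual at most $8p^3$, which is a fraction $O(n^{-2})$ of the variance. Its imbalance is of order $n$. Thus the factor $\kappa$ in Theorem 3.3(2) has the right order, and Theorem 3.4 fails at the unweighted barycenter.

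## A Technical Details

### A.1 Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Take a cycle $x_1,\dots,x_k,x_{k+1}=x_1$ and write $u_i=u(x_i)$. Cyclic monotonicity requires
$$\sum_i\big\langle x_i+\ell_+u_i,\ (x_{i+1}-\ell_-u_{i+1})-(x_i-\ell_-u_i)\big\rangle\le0.\tag{5}$$
The left side is an affine function of $(u_i)$ plus $\frac12\ell_-\ell_+\sum_i|u_{i+1}-u_i|^2$. It is therefore convex in $(u_i)$, and so $K_I$ is convex. Closedness follows by passing to an almost everywhere convergent subsequence. Clearly $0\in K_I$. Finally, the coupling that an optimal plan induces between two intermediate times is optimal, which gives monotonicity in $I$. ∎

*Proof of Lemma 3.2.* The scores are bounded, so we may take a minimizing sequence with $I_k\to I$. We may take $u_k$ to be the projection of $\xi$ on $K_{I_k}$. Then $\|u_k\|_\mu\le1$, and $u_k\rightharpoonup u$ along a subsequence. Lemma 3.1 gives $u\in K_{sI}$ for all $s\in(0,1)$, and hence $u\in K_I$ by (5). Weak lower semicontinuity of $J$ proves attainment.

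For $u\neq0$, minimizing (2) over all real $t$ gives $c_\nu(tu)\ge W_2^2(\mu,\nu)-\langle v_\nu,u\rangle_\mu^2/\|u\|_\mu^2$. Hence $\mathcal L^*\ge F(\mu)-\lambda_1$.

We prove the remaining bound with a tolerance $\eta\ge0$, for use in Appendix B. Suppose only that $\xi$ is a unit vector with $\|a\|_\Omega^2\ge\lambda_1-\eta$, and that $J(\hat I,\hat u)\le\min J+\sqrt\eta$.

Fix $I$ and $u\in K_I$. Rescaling and reflecting $(I,u)$, we may assume that $\|u\|_\mu=1$ and that the angle $\vartheta$ between $u$ and $\xi$ is at most $\pi/2$. If $u=0$, use the pair $(\{0\},\xi)$ instead. These operations preserve $\mathcal L$ and the symmetry of $I$. Let $t(\nu)u$ be the point of the segment $Iu$ nearest to $v_\nu$, and set
$$b^2=\mathbb E\|v_\nu-tu\|_\mu^2+\eta.$$
The choice of $\xi$ gives $\mathbb E\|v_\nu-a\xi\|_\mu^2\le b^2$, and so $\mathbb E\|a\xi-tu\|_\mu^2\le4b^2$. Pointwise,
$$\operatorname{dist}(a,I)\le\|a\xi-tu\|_\mu,\qquad |a|\,\|\xi-u\|_\mu\le\sqrt2\,|a|\sin\vartheta\le\sqrt2\,\|a\xi-tu\|_\mu.$$
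For the first inequality, note that the norm is at least $|a-t|$ when $at\ge0$, and at least $|a|$ otherwise. Thus $J(I,u)\le(2+2\sqrt2)b$.

Let $\hat a$ be the point of $\hat I$ nearest to $a$. Since $|\hat a|\le|a|$, the triangle inequality gives
$$\big(\mathbb E\|v_\nu-\hat a\hat u\|_\mu^2\big)^{1/2}\le b+J(\hat I,\hat u)\le(3+2\sqrt2)b+\sqrt\eta.$$
Square this and add the expectation of the last term in (2). For $\eta=0$ we obtain the factor $(3+2\sqrt2)^2<34$. In general,
$$\mathcal R(\hat\gamma)\le\mathcal L(\hat I,\hat u)\lesssim\mathcal L^*+\eta.\tag{6}$$
∎

### A.2 The potential of a geodesic

The first lemma allows a geodesic to be restarted from an arbitrary measure.

**Lemma A.1.** *Let $\gamma$ be a unit-speed geodesic on $I=[-\ell_-,\ell_+]$, with $\ell_\pm>0$. There is $f\in C^{1,1}(\mathbb R^m)$ with $-\ell_+^{-1}\mathrm{Id}\preceq\nabla^2f\preceq\ell_-^{-1}\mathrm{Id}$ almost everywhere, such that the maps $T_t=\mathrm{id}+t\nabla f$ satisfy:*

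1. *$\gamma_t=(T_t)_\sharp\gamma_0$ for $t\in I$, and $\|\nabla f\|_{\gamma_0}=1$;*
2. *the set $\{(T_{-\ell_-}x,T_{\ell_+}x):x\in\mathbb R^m\}$ is cyclically monotone.*

*In particular, $\nabla f\in K_I$ for every reference measure $\mu$.*

*Proof.* Let $(P,Q)$ induce $\gamma$, with $Q\in\partial\psi(P)$. Put $\ell=\ell_-+\ell_+$ and
$$\Psi=\frac{\ell_+|\cdot|^2/2+\ell_-\psi}{\ell},\qquad f=\frac{|\cdot|^2/2-\Psi^*}{\ell_-}.$$
The function $\Psi$ is $(\ell_+/\ell)$-strongly convex. So $\Psi^*$ is finite and convex with $(\ell/\ell_+)$-Lipschitz gradient, which gives the Hessian bounds.

We have $T_{-\ell_-}=\nabla\Psi^*$, and hence $x\in\partial\Psi(T_{-\ell_-}x)$. Since $\ell x=\ell_+T_{-\ell_-}x+\ell_-T_{\ell_+}x$, this means $T_{\ell_+}x\in\partial\psi(T_{-\ell_-}x)$. This proves part 2.

The vector $X=(\ell_+P+\ell_-Q)/\ell$ has law $\gamma_0$ and belongs to $\partial\Psi(P)$. Thus $T_{-\ell_-}X=P$ and $\nabla f(X)=(Q-P)/\ell$, which proves part 1. ∎

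From now on, write $r(\nu)=W_2(\nu,\gamma_{\theta(\nu)})$, so that $\mathcal R(\gamma)=\|r\|_\Omega^2$.

**Lemma A.2.** *In the setting of Lemma A.1, fix $\mu$, $\nu$, $\alpha\in(0,1]$ and $\tau\in(1-\alpha)I$. Put $\beta=1+|\tau|/\min(\ell_-,\ell_+)$. By gluing, take $X\sim\gamma_0$ and $Z\sim\nu$ with $\|Z-T_\theta X\|=r$. Then*
$$
\frac{c_\nu(\tau\nabla f)}{\beta}+\|Z-X\|^2\le W_2^2(\mu,\nu)+2\tau\int f\,d(\mu-\gamma_0)+\frac{(r+|\theta-\tau|)^2}{\alpha}.\tag{7}
$$

*Proof.* The function $\phi=|\cdot|^2/2+\tau f$ is $\alpha$-strongly convex and $\beta$-smooth. Hence $\phi^*$ is $\beta^{-1}$-strongly convex and $\alpha^{-1}$-smooth. Define
$$\Phi(x,y)=2\phi(x)+2\phi^*(y)-2\langle x,y\rangle=|x-y|^2+2\tau f(x)+\big(2\phi^*(y)-|y|^2\big).$$
Expanding $\phi^*$ at $\nabla\phi(x)=T_\tau x$ gives
$$\beta^{-1}|y-T_\tau x|^2\le\Phi(x,y)\le\alpha^{-1}|y-T_\tau x|^2.$$
So the integral of $\Phi$ under $\pi_\nu$ is at least $c_\nu(\tau\nabla f)/\beta$. Its integral under the law of $(X,Z)$ is at most $(r+|\theta-\tau|)^2/\alpha$. All terms have at most quadratic growth, and both laws have second marginal $\nu$. The first integral minus the second therefore equals
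$$W_2^2(\mu,\nu)-\|Z-X\|^2+2\tau\int f\,d(\mu-\gamma_0).$$
This proves (7). ∎

Now let $\tau$ depend on $\nu$. If $\mathbb E[w\tau]=0$ or $\mu=\gamma_0$, the term containing $\int f$ vanishes when (7) is multiplied by $w$ and averaged. Since $\|Z-X\|\ge W_2(\gamma_0,\nu)$, we get
$$
\mathbb E\Big[\frac w\beta\,c_\nu(\tau\nabla f)\Big]\le F_w(\mu)-F_w(\gamma_0)+\frac1\alpha\,\mathbb E\big[w(r+|\theta-\tau|)^2\big].\tag{8}
$$

We also need a bound on $\sigma_\theta=\|\theta-\bar\theta\|_\Omega$, valid for geodesics and for flats:
$$|\sigma_\theta-\sigma|\le\|r\|_\Omega.\tag{9}$$
Indeed, $\sigma\le F(\gamma_{\bar\theta})^{1/2}\le\sigma_\theta+\|r\|_\Omega$. Conversely, apply (3) at $\bar\nu$ to two independent copies of $\gamma_\theta$ and average. This gives $\sigma_\theta^2\le\mathbb EW_2^2(\bar\nu,\gamma_\theta)\le(\sigma+\|r\|_\Omega)^2$.

In the next three proofs, $g$ is any positive number with $g^2\ge\mathcal R(\gamma)$. We prove each bound in terms of $g$ and then take the infimum.

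### A.3 Proof of Theorem 3.3

Since $\mathcal L^*\le\mathcal L^\circ\le\sigma^2$, we may assume $g<\sigma$ in parts 1 and 2. In particular $\gamma$ is not constant. Take $w=1$, $\alpha=g/\sigma$ and $\tau=(1-\alpha)\theta$, with the origin of time chosen as follows.

- In part 1, $\gamma$ has midpoint $\bar\nu$, and we put the origin there. Then $\mu=\gamma_0$, $\beta\le2$ and $\|\theta\|_\Omega\le\sigma+g\le2\sigma$.
- In part 2, we arrange that $\bar\theta=0$. Then $\mathbb E\tau=0$, $\beta\le\kappa(\gamma)$, and $\|\theta\|_\Omega\le2\sigma$ by (9).

In both cases $F(\bar\nu)\le F(\gamma_0)$. The right side of (8) is therefore at most $(g+2\alpha\sigma)^2/\alpha=9\sigma g$. Since $\mathcal L(I,\nabla f)\le\mathbb E\,c_\nu(\tau\nabla f)$, both bounds follow.

For part 3, arrange that $\bar\theta=0$ and apply (8) with $w=1$, $\tau=\theta$ and the given $\alpha$. ∎

### A.4 Proof of Theorem 3.4

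A balancing weight satisfies
$$1/4\le w\le12D/\sigma,\qquad\|w\|_\Omega\le8.$$
Fix a geodesic $\gamma$. If $g\ge\sigma/4$, then
$$\mathcal L^*\le F(\mu)\le4F_w(\bar\nu)+4\eta\lesssim D\sigma+\eta\lesssim Dg+\eta.\tag{10}$$

Suppose now that $g<\sigma/4$. By (9), $\frac34\sigma\le\sigma_\theta\le\frac54\sigma$. Hence $W_2(\bar\nu,\gamma_{\bar\theta})\le\sigma+g+\sigma_\theta\le3\sigma$. Because $\gamma_\theta$ is nearest to $\nu$,
$$|\theta-\bar\theta|\le2W_2(\nu,\gamma_{\bar\theta})\le6\sigma w_0.$$
Choose the origin of time so that $\mathbb E[w\theta]=0$, and write $I=[-\ell_-,\ell_+]$ for the time interval. Then $|\bar\theta|\le\mathbb E[w|\theta-\bar\theta|]/\mathbb Ew\lesssim\sigma$. It follows that
$$|\theta|\le C\sigma w,\qquad\|\theta\|_\Omega\lesssim\sigma.\tag{11}$$

We claim that the new origin is at distance at least of order $\sigma$ from both endpoints. Since $0\le\theta+\ell_-\le(C\sigma+4\ell_-)w$,
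$$\tfrac9{16}\sigma^2\le\sigma_\theta^2\le\mathbb E(\theta+\ell_-)^2\le(C\sigma+4\ell_-)\,\mathbb E[w(\theta+\ell_-)]\le8\ell_-(C\sigma+4\ell_-).$$
Thus $\ell_-\gtrsim\sigma$. In the same way, $\ell_+\gtrsim\sigma$.

Take $\alpha=g/\sigma$ and $\tau=(1-\alpha)\theta$. By the claim and (11), we have $\beta\lesssim w$, so the weight absorbs the factor $1/\beta$ in (8). Moreover,
$$\frac1\alpha\mathbb E\big[w(r+\alpha|\theta|)^2\big]\lesssim\frac\sigma g\cdot\frac D\sigma\cdot g^2=Dg.\tag{12}$$
Since $F_w(\mu)-F_w(\gamma_0)\le\eta$, inequality (8) yields
$$\mathcal L^*\le\mathbb E\,c_\nu(\tau\nabla f)\lesssim Dg+\eta.\tag{13}$$
∎

### A.5 Proof of Theorem 3.5

We may assume $\bar\theta=0$ and $g\le\sigma$. Note that $\chi\ge L\ge1$. Let primes denote an independent copy. The triangle inequality and (3) give
$$|\theta-\theta'|^2-2|\theta-\theta'|(r+r')\le W_2^2(\bar\nu,\nu)+W_2^2(\bar\nu,\nu')-2\langle v_\nu,v_{\nu'}\rangle_{\bar\nu}.$$
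Multiply by $\chi-\theta^\top\Sigma^{-1}\theta'$, which lies in $[0,2\chi]$, and take expectations. With $b=\Sigma^{-1/2}\theta$, we obtain
$$2(\chi+1)\sigma_\theta^2-8\sqrt2\,\chi\sigma_\theta g\le2\chi\sigma^2+2\sum_{l=1}^L\|\mathbb E[b_lv_\nu]\|_{\bar\nu}^2.$$
The functions $b_l$ are orthonormal in $L^2(\Omega)$, and the operator $b\mapsto\mathbb E[bv_\nu]$ has squared singular values $\lambda_l$. By Ky Fan's principle, the last sum is at most $\sum_{l\le L}\lambda_l$. By (9), $\sigma^2-\sigma_\theta^2\le2\sigma g$ and $\sigma_\theta\le2\sigma$. Therefore
$$\sigma^2-\sum_{l\le L}\lambda_l\le2(\chi+1)\sigma g+8\sqrt2\,\chi\sigma g\le16\chi\sigma g.$$
∎

### A.6 Proofs of Theorem 4.1 and Corollary 4.2

An instance of three-dimensional matching consists of three disjoint classes of $q$ elements, and a family of triples having one element in each class. A matching is a disjoint subfamily. We use the following theorem of Petrank [22].

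> There are constants $d_0$ and $\alpha_0>0$ such that, for instances in which each element lies in at most $d_0$ triples, it is NP-hard to distinguish those with a matching of size $q$ (*yes-instances*) from those whose matchings all have size at most $(1-\alpha_0)q$ (*no-instances*).

We may assume that every element lies in some triple.

**Step 1: a labeling problem.** Number the classes $0,1,2$. Let $\mathcal E$ be the edge set of the incidence graph between triples $i$ and elements $j$, and put $N=|\mathcal E|\le3d_0q$. Attach to each vertex a multiset whose size is its degree:

- for a triple $i$, let $\Lambda_i=\{0,1,2\}$;
- for an element $j$ of class $k$, let $\Lambda_j$ contain one copy of $(k+1)\bmod3$, with all other entries equal to $k$.

A labeling $a:\mathcal E\to\{0,1,2\}$ *violates* a vertex if the labels on its edges do not form its multiset. An edge at an element of class $k$ is *shifted* if its label is $(k+1)\bmod3$.

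In a yes-instance, shift the edges of the triples in a perfect matching, and label every other edge by its class. This violates no vertex.

In a no-instance, suppose that a labeling violates $b$ vertices. Call a triple *clean* if neither it nor any of its elements is violated. At most $d_0b$ triples are not clean. On a clean triple the three labels are distinct, and the edge of class $k$ has label $k$ or $(k+1)\bmod 3$. So either all three edges are shifted or none is.

The clean shifted triples are disjoint, because an unviolated element has exactly one shifted edge. They cover every element of class $0$, except possibly those that are violated and those whose shifted edge leads to a triple that is not clean. They thus form a matching of size at least $q-(d_0+1)b$. Consequently, for an absolute $c_0>0$,
$$\text{every labeling of a no-instance violates at least }c_0N\text{ vertices.}\tag{14}$$

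**Step 2: the measures.** Choose points $x_i\in\mathbb R^{m_1}$ for the triples and $y_j\in\mathbb R^{m_2}$ for the elements. We require all norms to lie in $[1/2,1]$, and distinct points in each family to be at distance at least $\rho$. We use two choices:

- standard basis vectors, with $\rho=1$;
- points of the grid of mesh $\rho=1/(2N)$ in $[1/2,1]$, with $m_1=m_2=1$.

Let $0<h\le\min(\rho,h_0)$, where $h_0\le1/2$ is a small absolute constant. On $\mathbb R^{m_1}\times\mathbb R^{m_2}\times\mathbb R$ define
$$
\nu_-=\frac1N\sum_i\sum_{a\in\Lambda_i}\delta_{(x_i,\,0,\,ha)},\qquad
\nu_+=\frac1N\sum_j\sum_{b\in\Lambda_j}\delta_{(0,\,y_j,\,-hb)},\qquad
\nu_0=\frac1N\sum_{(i,j)\in\mathcal E}\delta_{(x_i/2,\,y_j/2,\,0)}.
$$
The data are $\nu_-$, $\nu_+$ and $n-2\ge1$ copies of $\nu_0$. Appending zero coordinates changes nothing in what follows.

Put $\ell^2=N^{-1}\sum_{(i,j)\in\mathcal E}(|x_i|^2+|y_j|^2)\in[1/2,2]$. Every coupling of $\nu_-$ and $\nu_+$ has cost in $[\ell^2,\ell^2+16h^2]$. Also,
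$$\ell^2/4\le W_2^2(\nu_\pm,\nu_0)\le\ell^2/4+4h^2.\tag{15}$$
For the upper bound, match the atoms of each vertex with its edges. For the lower bound, apply the reverse triangle inequality in $L^2$ to each of the first two coordinate blocks. Using $n\sigma^2\ge\frac12W_2^2(\nu_-,\nu_+)$ and $\sigma^2\le F(\nu_0)$, we get
$$\ell^2/2\le n\sigma^2\le\ell^2/2+8h^2.\tag{16}$$
In particular, $\sigma^2\asymp1/n$.

**Step 3: yes-instances are close to a geodesic.** Let $a$ be a labeling with no violation, and put $\omega=4h^2/\rho^2$. For $e=(i,j)$ define
$$p_e=\frac{(x_i,\ \omega y_j,\ ha_e)}{1+\omega},\qquad q_e=\frac{(\omega x_i,\ y_j,\ -ha_e)}{1+\omega}.$$
The matrix $A_{ee'}=\langle p_e,q_{e'}\rangle$ is symmetric. For $e'=(i',j')\ne e$,
$$(1+\omega)^2\langle p_e-p_{e'},q_e-q_{e'}\rangle=\omega\big(|x_i-x_{i'}|^2+|y_j-y_{j'}|^2\big)-h^2(a_e-a_{e'})^2\ge0.$$
Hence $A_{ee'}\le(A_{ee}+A_{e'e'})/2$. Averaging this inequality over any competing coupling shows that the uniform coupling of the pairs $(p_e,q_e)$ is optimal.

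The geodesic it induces has midpoint $\nu_0$, and its endpoints are within $2\omega$ of $\nu_-$ and $\nu_+$. Thus
$$G\le8\omega^2/n\lesssim\omega^2\sigma^2.\tag{17}$$

To bound $G^\circ$, let $\bar X$ be distributed as any barycenter. Couple it optimally with $P'\sim\nu_-$, $Q'\sim\nu_+$ and $M'\sim\nu_0$, and put $S=P'+Q'-2M'$. Minimality forces $\bar X$ to be the weighted mean $M'+S/n$. The parallelogram identity then gives
$$n\sigma^2=\tfrac12\|P'-Q'\|^2+\big(\tfrac12-\tfrac1n\big)\|S\|^2.$$
By (16), $\|S\|^2\le48h^2$, and so $W_2(\bar\nu,\nu_0)\le7h/n$.

Apply Lemma A.1 to the geodesic above, with the origin at its midpoint $\nu_0$. The maps $T_t$ are $2$-Lipschitz. Hence $(T_t)_\sharp\bar\nu$ is a geodesic with midpoint $\bar\nu$ that stays within $14h/n$ of $(T_t)_\sharp\nu_0$. Therefore
$$G^\circ\lesssim\omega^2/n+h^2/n^2\lesssim(\omega^2+h^2/n)\,\sigma^2.\tag{18}$$

**Step 4: no-instances are far from every geodesic.** Let $\gamma$ be any unit-speed geodesic, not necessarily finitely supported, and put $\varrho^2=n\mathcal R(\gamma)$. We prove that $\varrho\gtrsim h$. We may assume $\varrho\le h$.

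There are times $t_-,t_0,t_+$ at which $\gamma$ is within $\varrho$ of $\nu_-,\nu_0,\nu_+$, respectively. By Step 2,
$$|t_+-t_-|=\ell+O(\varrho+h^2),\qquad|t_\pm-t_0|=\ell/2+O(\varrho+h^2).$$
For small $h_0$, this forces $t_0$ to lie between $t_-$ and $t_+$, within $O(\varrho+h^2)$ of their midpoint.

Let $(P,Q)$ be the optimal coupling that induces $\gamma$ from $t_-$ to $t_+$, and put $M=(P+Q)/2$. By gluing, there are random vectors
$$P'=(x_{\mathsf i},0,h\mathsf a)\sim\nu_-,\qquad Q'=(0,y_{\mathsf j},-h\mathsf b)\sim\nu_+,\qquad M'=(x_{i(\mathsf e)}/2,\,y_{j(\mathsf e)}/2,\,0)\sim\nu_0$$
such that $\|P-P'\|$, $\|Q-Q'\|$ and $\|M-M'\|$ are all $O(\varrho+h^2)$. Here $\mathsf e$ is a uniform random edge with endpoints $i(\mathsf e)$ and $j(\mathsf e)$.

Let $\mathcal G$ be the event that $(P,Q)$ lies in the support of its law and that $|P-P'|$, $|Q-Q'|$ and $|M-M'|$ are all at most $h/10$. Markov's inequality gives
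$$\mathbb P(\mathcal G^c)\lesssim(\varrho+h^2)^2/h^2.\tag{19}$$
On $\mathcal G$, the vector
$$P'+Q'-2M'=\big(x_{\mathsf i}-x_{i(\mathsf e)},\ y_{\mathsf j}-y_{j(\mathsf e)},\ h(\mathsf a-\mathsf b)\big)$$
has length at most $2h/5$. Since $h\le\rho$, we conclude that $\mathsf i=i(\mathsf e)$, $\mathsf j=j(\mathsf e)$ and $\mathsf a=\mathsf b$ on $\mathcal G$.

We next show that an edge cannot split its mass between labels. Suppose that two outcomes in $\mathcal G$ have the same $\mathsf e$ and different values of $\mathsf a$. Their values of $P'$ differ by a vector $z$ with $|z|\ge h$, and their values of $Q'$ differ by $-z$. The corresponding values $(p,q)$ and $(\tilde p,\tilde q)$ of $(P,Q)$ then satisfy
$$\langle p-\tilde p,\ q-\tilde q\rangle\le-|z|^2+\tfrac25h|z|+\tfrac1{25}h^2<0.$$
This contradicts monotonicity. So there is a deterministic labeling $(a_e)$ with $\mathsf a=\mathsf b=a_{\mathsf e}$ on $\mathcal G$. Edges that do not occur on $\mathcal G$ are labeled arbitrarily.

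It follows that the laws of $(\mathsf i,\mathsf a)$ and $(i(\mathsf e),a_{\mathsf e})$ are within $\mathbb P(\mathcal G^c)$ in total variation. The first law records the prescribed multisets $\Lambda_i$, and the second records the actual labels. Each violated triple has some label in excess, so it contributes at least $1/N$ to this distance. The same argument applies to the elements. The labeling therefore violates at most $2N\,\mathbb P(\mathcal G^c)$ vertices.

By (14) and (19), $\varrho+h^2\gtrsim h$. For small $h_0$ this gives $\varrho\gtrsim h$, and hence
$$G^\circ\ge G\gtrsim h^2/n\asymp h^2\sigma^2.\tag{20}$$

**Step 5: parameters.** Take a rational $h$ within a factor of two of $c_1\rho\,\zeta^{1/4}$, where $c_1$ is a small absolute constant. For part 1, take $n=3$. For part 2, take $n=\lceil h^{-2}\rceil$, so that $h^2/n\le\omega^2$. The bounds (17) and (18), respectively, are then at most $\zeta\sigma^2$, whereas (20) gives $G\gtrsim\rho^2\sqrt\zeta\,\sigma^2$. The choice $\rho=1$ proves parts 1 and 2, and the choice $\rho=1/(2N)$ proves part 3. In each case the construction takes polynomial time. ∎

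*Proof of Corollary 4.2.* For $n=3$ we have $\sigma\le D\le\sqrt6\,\sigma$. The residual of an output geodesic, given by a finite coupling, can be evaluated to inverse-polynomial accuracy in polynomial time. Indeed, our data lie in a fixed ball, so only a time interval of bounded length, around the point of smallest second moment, matters. On that interval we solve transport problems over a grid of times.

Each of the proposed algorithms would then separate the two alternatives of Theorem 4.1. For the first, use part 1 with $\varepsilon$ a small multiple of $\sqrt\zeta$. For the second, use part 3 with $K(b-\frac12)>2$ and $\varepsilon=\zeta$. For the third, the ratio between the alternatives in part 3 is $cN^{K/2-2}$, and $K$ is arbitrary. ∎

### A.7 Proof of Theorem 5.1

Fix a geodesic $\gamma$ with $\mathcal R(\gamma)\le\sigma^2$. Since $r$ is $1$-Lipschitz in $\nu$, we have $r\le2D$ on the support of $\Omega$. Write $\mathbb E_n$ for the sample average, $\sigma_n^2$ for the sample variance, and $\mu$ for the chosen reference. Put $g_n=\|r\|_{\Omega_n}+D/n\le3D$.

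We first construct sample-dependent functions $\varphi_1,\varphi_2,\varphi_3\ge0$ on the time interval of $\gamma$ with the following properties:

- (a) $\operatorname{dist}(\gamma_t,\hat\gamma_n)\le\sum_k\varphi_k(t)$ for every $t$;
- (b) $\mathbb E_n\varphi_k(\theta)^2\lesssim Dg_n$;
- (c) every superlevel set of $\varphi_k$ is a union of at most two intervals.

We apply the argument of Section A.4 to $\Omega_n$, with $g=g_n$ and $\eta=0$.

*Case $g_n\ge\sigma_n/4$.* Let $\gamma_{t_*}$ be a point nearest to $\mu$. Set $\varphi_1(t)=|t-t_*|+W_2(\mu,\gamma_{t_*})$ and $\varphi_2=\varphi_3=0$. The function $\varphi_1$ is convex, and
$$W_2(\mu,\gamma_t)\le\varphi_1(t)\le3W_2(\mu,\gamma_t).$$
Since $\mu$ lies on $\hat\gamma_n$, the three properties follow from (10).

*Case $g_n<\sigma_n/4$.* Use the origin of time, the interval $I$, the number $\alpha$ and the potential $f$ from Section A.4. Define
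$$H(t)=W_2\big((T_t)_\sharp\mu,\ \gamma_t\big).$$
Suppose that $t'$ lies between $t$ and the endpoint of $I$ nearer to $t$, taking the left endpoint in case of a tie. Write $T_t$ and $T_{t'}$ as convex combinations of $T_{-\ell_-}$ and $T_{\ell_+}$. Each coefficient for $t'$ is at most twice the corresponding coefficient for $t$. By Lemma A.1(2), increments of the two endpoint maps have nonnegative inner product. Therefore
$$|T_{t'}x-T_{t'}x'|\le2\,|T_tx-T_tx'|\qquad\text{for all }x,x'.$$
So $T_{t'}$ is a $2$-Lipschitz function of $T_t$, which gives $H(t')\le2H(t)$. Let $H^*(t)$ be the supremum of $H(t')$ over these $t'$. Then $H\le H^*\le2H$, and $H^*$ is monotone on each half of $I$. Set
$$\varphi_1(t)=\alpha|t|,\qquad\varphi_2(t)=H^*((1-\alpha)t),\qquad\varphi_3(t)=\operatorname{dist}_{L^2(\mu)}\big((1-\alpha)t\nabla f,\ \hat I\hat u\big).$$
Property (a) is the triangle inequality. Property (c) follows from the monotonicity of $H^*$ and the convexity of $\varphi_1$ and $\varphi_3$. For (b), put $\tau=(1-\alpha)\theta$ and note that
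$$H(\tau)\le c_\nu(\tau\nabla f)^{1/2}+r+\alpha|\theta|,\qquad\varphi_3(\theta)\le c_\nu(\tau\nabla f)^{1/2}+\operatorname{dist}(v_\nu,\hat I\hat u).$$
Now use (11), (13) and Lemma 3.2. This completes the construction.

It remains to control an empirical process on the real line. Let $P$ be the law of $\theta$ and $P_n$ its empirical law. The relative Vapnik–Chervonenkis inequality [23, Theorem 5.1] applies to any class of sets with shatter coefficient $S$. It states that, with probability at least $1-p$, every set $A$ in the class satisfies
$$P(A)-P_n(A)\le2\sqrt{P(A)\,\frac{\log S(2n)+\log(4/p)}{n}}.$$
For unions of two intervals, $S(2n)\le(2n+1)^4$. Hence $\Xi=\sup_A\,(P(A)-2P_n(A))$ has expectation $O(\log n/n)$. This class is translation invariant, so the sample-dependent origin of time does not affect $\Xi$. Integrating over superlevel sets and using (b) and (c), we get
$$\int\min(\varphi_k,2D)^2\,dP\le2\,\mathbb E_n\varphi_k(\theta)^2+4D^2\,\Xi\lesssim Dg_n+D^2\,\Xi.$$

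Since $\mu$ is a weighted barycenter of the sample, some $\nu_i$ lies within $D$ of it. So every $\nu$ in the support of $\Omega$ lies within $2D$ of $\hat\gamma_n$. Together with (a), this gives
$$\operatorname{dist}(\nu,\hat\gamma_n)\le r+\sum_k\min(\varphi_k(\theta),2D).$$
Therefore $\mathcal R(\hat\gamma_n)\lesssim\mathcal R(\gamma)+Dg_n+D^2\,\Xi$. The expectation of $g_n$ is at most $\sqrt{\mathcal R(\gamma)}+D/n$, and $\mathcal R(\gamma)\le D\sqrt{\mathcal R(\gamma)}$. Taking expectations and then the infimum over $\gamma$ proves the theorem. ∎

## B Implementation of Algorithm 1 and Proof of Theorem 3.6

**The weight.** Let $\nu_*$ minimize $F$ among the data, and put $\sigma_*^2=F(\nu_*)$. Averaging (3) at $\bar\nu$ gives $\sigma\le\sigma_*\le\sqrt2\,\sigma$. Also $W_2(\nu_*,\bar\nu)\le\sigma+\sigma_*$. By the triangle inequality, the integer weight
$$w(\nu)=\big\lceil1+W_2(\nu,\nu_*)/\sigma_*\big\rceil$$
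is balancing. Computing it requires only the pairwise transport costs.

**The reference.** Put $M=\lceil C\varepsilon^{-1/2}\rceil$. Let $\mathcal S$ consist of the points $(1-s)y+sy'$, where $y,y'$ are atoms of the data and $s\in\{0,1/M,\dots,1\}$. Let $\mu$ minimize $F_w$ among measures supported on $\mathcal S$. This is a linear program of polynomial size. We claim that
$$F_w(\mu)-\min F_w\lesssim D\sqrt G+D^2/M^2.\tag{21}$$

Fix $\gamma$ and $g$ as in Section A.4. If $g\ge\sigma/4$, then $F_w(\mu)\le F_w(\nu_*)\lesssim D\sigma\lesssim Dg$.

Otherwise, use the notation of that section. On one probability space, construct $X\sim\gamma_0$ and
$$Z_i=X+\theta_i\nabla f(X)+e_i\sim\nu_i,\qquad\|e_i\|=r_i.$$
Here $\mathbb E$ denotes the average over $i$. Average (7) with weight $w$, taking an exact minimizer of $F_w$ as the reference. By (12),
$$\mathbb E\big[w_i\|Z_i-X\|^2\big]\le\min F_w+CDg.$$

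Put $\bar r^2=\mathbb E[wr^2]/\mathbb Ew$, so that $\bar r^2\lesssim Dg^2/\sigma\le Dg$. Minimize $\sum_ip_ir_i^2$ over probability vectors $p$ with $\sum_ip_i\theta_i=0$. The vector proportional to $w$ is feasible, and an optimal vertex has at most two nonzero entries. So there are indices $j,k$ and $s\in[0,1]$ with
$$(1-s)\theta_j+s\theta_k=0,\qquad(1-s)r_j^2+sr_k^2\le\bar r^2.$$
In particular, $\|(1-s)Z_j+sZ_k-X\|\le\bar r$. By (11) and the bound $r_i\le D+g$, we have $\|Z_j-Z_k\|\lesssim D$. Rounding $s$ to the grid therefore gives a random vector $X'$ with values in $\mathcal S$ and $\|X'-X\|\lesssim\bar r+D/M$.

Since $\mathbb E[w\theta]=0$, the weighted average of the vectors $Z_i-X$ has norm at most $\bar r$. Expanding the square gives
$$F_w(\mu)\le\mathbb E\big[w_i\|Z_i-X'\|^2\big]\le\mathbb E\big[w_i\|Z_i-X\|^2\big]+\mathbb Ew\,\big(2\bar r\|X'-X\|+\|X'-X\|^2\big).$$
The right side is at most $\min F_w+C(Dg+D^2/M^2)$, which proves (21).

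**The eigenfunction.** Let $\eta$ be a small constant multiple of $\varepsilon D^2$. The operator $\mathcal C$ is a rational matrix of polynomial size. A direction with Rayleigh quotient at least $\lambda_1-\eta$ can therefore be computed in polynomial time. Normalizations and square roots are evaluated to polynomially many bits.

**The projection.** The scores satisfy $|a|\le W_2(\mu,\nu)\lesssim D$, so only intervals of length $O(D)$ matter. Restrict their endpoints to a rational grid through $0$ whose mesh lies between $\sqrt\eta/4$ and $\sqrt\eta/2$. Rounding the endpoints toward $0$ enlarges $K_I$ and increases $J$ by at most $\sqrt\eta/2$. This leaves $O(1/\varepsilon)$ intervals.

For each of them, $K_I$ has a polynomial-time separation oracle. The Bellman–Ford algorithm finds a cycle violating (5) if there is one, and the gradient of that convex constraint gives a separating hyperplane. At $u=0$, the left side of (5) equals $-\frac12\sum_i|x_{i+1}-x_i|^2$, which is negative for every nontrivial simple cycle of atoms. So $K_I$ contains a ball about $0$ whose radius has polynomial bit length. The projection of $\xi$ has norm at most one. The ellipsoid method [24] thus finds, in polynomial time, an exactly feasible $u\in K_I$ whose value of $J$ is within $\sqrt\eta/4$ of the optimum for $I$.

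Choosing the best interval meets the tolerance required in (6). Combining (6), Theorem 3.4 and (21), we obtain
$$\mathcal R(\hat\gamma)\lesssim D\sqrt G+D^2/M^2+\eta.$$
With our choices of $M$ and $\eta$, this is (4). ∎
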